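\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\BRev}{\mathrm{BRev}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\OptBar}{\overline{\mathrm{Opt}}}
\DeclareMathOperator{\dv}{div}

\title{A Note on When Convexity Comes for Free in Selling Many Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to certify an optimal mechanism for selling $n\geq2$ goods to an additive buyer is to drop the requirement that her utility be convex. We characterize when this relaxation is exact, for valuations that have a strictly positive $C^1$ joint density on a compact box and are all bounded away from zero. It can be exact only if every optimal mechanism is a single price for the full bundle. No independence or symmetry is assumed. When any such density is shifted far enough along the diagonal, full bundling does become optimal. The relaxation is then exact if the diagonal derivative of the density is nonnegative near the lowest type, and is not exact if this derivative is negative at the lowest type. For i.i.d.\ uniform valuations over $[c,c+1]$ with $c>0$, the relaxation is exact if and only if $c\geq\bar c_n$, where $\bar c_3\approx0.330$ and $\bar c_n=(n!-n-1)/n^2$ for $n\geq4$. For $n\geq 4$ this is also the exact threshold for the optimality of full bundling.
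\end{abstract}

\section{Introduction}
This note is about a monopolist who sells $n\geq2$ goods to one additive buyer and may use lotteries. Her problem is a linear program over convex utility functions. The duality frameworks of \cite{DDT13,GK} discard the convexity constraint, so they can certify a mechanism only when doing so leaves the optimal value unchanged. In that case we say that convexity is \emph{free}, and otherwise that it is \emph{necessary}.

Giannakopoulos \cite{G} solved the relaxed program for two i.i.d.\ uniform goods over $[c,c+1]$. He found that convexity is free at $c=0$, necessary for $0<c<\bar c_2\approx0.092$, and free again from $\bar c_2$ on. By Pavlov \cite{P}, full bundling is optimal there from $c\approx0.077$ on. So whenever $c>0$ and the relaxation succeeds, the mechanism that it certifies is the full bundle. For supports that start at zero it certifies much richer mechanisms: menus with infinitely many lotteries \cite{DDT13,GK2}, and the Straight-Jacket Auction for uniform goods (\cite{GK} for $n\leq6$, and \cite{BC} for all $n$). Can it ever certify anything other than the full bundle, once the values are bounded away from zero?

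We show that it cannot. \emph{For every strictly positive $C^1$ density on a compact box of positive values, convexity is necessary unless every optimal mechanism is full bundling} (Theorem~\ref{thm:rigid}). The goods may be correlated and may have different ranges. This reduces exactness of the relaxation to a first-order dominance condition, which we then settle in two cases. The first is an arbitrary density of this kind with all values shifted by a large $c$ (Theorem~\ref{thm:shift}). Full bundling is then always optimal. Convexity is free if the diagonal derivative of the density is nonnegative near the lowest type, but stays necessary for all large $c$ if it is negative there. The second is $n\geq3$ i.i.d.\ uniform goods over $[c,c+1]$, $c>0$, for which we find the exact counterpart of $\bar c_2$ (Theorem~\ref{thm:uniform}).

The closest earlier results on the necessity of convexity in this model concern particular distributions. Besides \cite{G}, there is a two-good uniform example of Daskalakis, Deckelbaum and Tzamos \cite[Section~5.2]{DDT17}, whose strong duality accounts for convexity by ``shuffling'' mass. Thirumulanathan, Sundaresan and Narahari \cite{TSN} point out the difficulty caused by supports away from the axes, and construct shuffles for all uniform rectangles. For a seller with quadratic costs, binding convexity constraints are a main theme of Rochet and Chon\'e \cite{RC}; see also \cite{MRZ}. On the bundling side, Menicucci, Hurkens and Jeon \cite{MHJ} give sufficient conditions for two independent goods with high values. For $n$ uniform goods, \cite[Theorems~5 and~6]{DDT17} show that full bundling is optimal if $c$ is large in terms of $n$, and not optimal if $n$ is large in terms of $c$. Theorem~\ref{thm:shift} extends their first result to all our densities, and Theorem~\ref{thm:uniform} shows that the obstruction behind their second is the only one when $n\geq4$.

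Our method for Theorem~\ref{thm:rigid} does not require solving either program. We only read off what complementarity says on the faces of the box, and this already leaves a convex solution no freedom.

\section{Primal-Dual Formulation}
We write the buyer's values as $a+x$, where $x$ lies in $X=\prod_{j=1}^n[0,\ell_j]$ and has density $f$. \emph{Throughout, $n\geq2$, every $a_j$ is positive, and $f$ is $C^1$ and strictly positive on the closed box $X$.} Let $|x|=\sum_jx_j$ and $\one=(1,\dots,1)$, and let $x\vee y$ be the coordinatewise maximum. Monotonicity refers to the coordinatewise order. The top and bottom faces of $X$ are $T_j=\{x_j=\ell_j\}$ and $B_j=\{x_j=0\}$, and $B=\bigcup_jB_j$.

Truthful, individually rational mechanisms correspond to convex Lipschitz functions $u\geq0$ with $0\leq\partial_ju\leq1$, the buyer's utilities \cite{R}. The revenue is
\[
R(u)=\int_X\big((a+x)\cdot\nabla u-u\big)f\,dx=\int_Xu\,d\nu .
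\]
Here, by integration by parts as in \cite{MV,DDT17}, $\nu$ is the signed measure with densities
\begin{equation}\label{eq:nu}
(a_j+\ell_j)f\ \text{ on }T_j,\qquad -a_jf\ \text{ on }B_j,\qquad -(n+1)f-(a+x)\cdot\nabla f\ \text{ inside }X.
\end{equation}
Since $\nu(X)=R(1)=-1$, the measure $\mu=\nu+\delta_0$ has total mass zero. We write $\mu^+$ and $\mu^-$ for its positive and negative parts.

Let $\Rev$ be the optimal revenue, which is attained by the Arzel\`a--Ascoli theorem, and let $\BRev$ be the best revenue from full bundling. Let $\Opt$ be the supremum of $R$ when convexity alone is dropped. Let $\OptBar$ be the supremum when the constraints $\partial_ju\geq0$ are dropped as well, as they are in \cite{G}. Then
\[
\BRev\leq\Rev\leq\Opt\leq\OptBar ,
\]
and convexity is free when $\Rev=\Opt$. Whenever we prove that convexity is necessary, it follows that $\OptBar>\Rev$ too. Where Theorems~\ref{thm:shift} and~\ref{thm:uniform} say that it is free, we prove $\OptBar=\BRev$.

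The dual of the relaxed program is the transport problem of \cite{DDT13}, with cost $d(x,y)=\sum_j(x_j-y_j)^+$.

\begin{lemma}[Exact Complementarity]\label{lem:comp}
If $u$ attains $\Opt$, then $u(0)=0$ and there is a measure $\gamma\geq0$ on $X\times X$ with marginals $\mu^+$ and $\mu^-$ such that $u(x)-u(y)=d(x,y)$ for $\gamma$-almost every $(x,y)$.
\end{lemma}
\begin{proof}
A function $v$ is Lipschitz with partial derivatives in $[0,1]$ exactly when $v(x)-v(y)\leq d(x,y)$ for all $x,y$. For such $v$, the function $v-v(0)$ is feasible and $R(v-v(0))=R(v)+v(0)=\int v\,d\mu$. Hence $u(0)=0$ and $\Opt=\sup_v\int v\,d\mu$.

By Kantorovich duality \cite[Theorem~5.10]{V}, the minimum of $\int d(x,y)\,d\gamma$ over couplings of $\mu^+$ and $\mu^-$ is attained, and it equals the supremum of $\int\phi\,d\mu^+-\int\psi\,d\mu^-$ over continuous pairs with $\phi(x)-\psi(y)\leq d(x,y)$. Given such a pair, $v(x)=\min_y(\psi(y)+d(x,y))$ satisfies $\phi\leq v\leq\psi$, and $v(x)-v(y)\leq d(x,y)$ by the triangle inequality. So the minimum equals $\Opt=\int(u(x)-u(y))\,d\gamma$, and any minimizer $\gamma$ has the stated property.
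\end{proof}

For $t\geq0$, selling only the full bundle at price $|a|+t$ gives the utility $u_t(x)=(|x|-t)^+$. Put $Z=\{x\in X:|x|\leq t\}$ and $W=X\setminus Z$. For every Lipschitz $u$,
\begin{equation}\label{eq:diff}
R(u)-R(u_t)=\int_Zu\,d\nu-\int_W\big(|x|-t-u\big)\,d\nu .
\end{equation}
The next lemma is the first-order analogue of the bundling criterion in \cite[Theorem~4]{DDT17}.

\begin{lemma}\label{lem:bundle}
The function $u_t$ attains $\Opt$ if and only if, for all nondecreasing Lipschitz $g$,
\begin{align}
\int_Wg\,d\nu&\geq0,\label{eq:W}\\
\int_Zg\,d\mu&\leq0.\label{eq:Z}
\end{align}
Condition \eqref{eq:W} implies $\nu(Z)=-1$, and so $t>0$. If \eqref{eq:W} holds and $\nu\leq0$ on $Z$, then $u_t$ attains $\OptBar$.
\end{lemma}
\begin{proof}
Taking $g=\pm1$ in \eqref{eq:W} gives $\nu(W)=0$, that is, $\nu(Z)=-1$ and $\mu(Z)=0$.

Suppose that $u_t$ attains $\Opt$. For small $\eta>0$ the function $(|x|-t-\eta g)^+$ is feasible. The hyperplane $|x|=t$ carries no $\nu$-mass, so the derivative of its objective at $\eta=0$ is $-\int_Wg\,d\nu$. This gives \eqref{eq:W}. For \eqref{eq:Z} we may now assume $g(0)=0$, and we differentiate the objective of $\max\{u_t,\eta g\}$.

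Conversely, $|x|-t-u$ is nondecreasing whenever all $\partial_ju\leq1$. So under \eqref{eq:W}, identity \eqref{eq:diff} gives $R(u)-R(u_t)\leq\int_Zu\,d\nu$. For $u\geq0$ this is nonpositive if $\nu\leq0$ on $Z$, and also if $u$ is nondecreasing and \eqref{eq:Z} holds.
\end{proof}

\section{The Necessity of Convexity}

\begin{theorem}\label{thm:rigid}
Let $n\geq2$, let all $a_j>0$, and let $f$ be $C^1$ and strictly positive on $X$. If convexity is free, then the utility of every optimal mechanism equals $u_t$ for some $0<t\leq\min_j\ell_j$. Consequently, convexity is free if and only if \eqref{eq:W} and \eqref{eq:Z} hold for some $t$.
\end{theorem}
\begin{proof}
The second statement follows from the first and Lemma~\ref{lem:bundle}. For the first, let $u$ be convex and attain $\Opt$, and take $\gamma$ from Lemma~\ref{lem:comp}. The function $w(x)=u(x)-|x|$ is convex and nonincreasing.

For $\gamma$-almost every pair we have $u(x)\leq u(x\vee y)\leq u(y)+d(x,y)=u(x)$. Therefore
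\begin{equation}\label{eq:tight1}
u(x\vee y)=u(x),
\end{equation}
and $w$ is constant on the box between $y$ and $x\vee y$. A convex nonincreasing function of one variable stays constant once it is constant on an interval. So for these pairs
\begin{equation}\label{eq:tight2}
x_j>y_j\quad\Longrightarrow\quad w(y_{-j},\ell_j)=w(y),
\end{equation}
where $(y_{-j},s)$ is $y$ with its $j$-th coordinate replaced by $s$.

\medskip\noindent
\emph{Step 1: if $y\in B_j$ and $u(y)>0$, then $w(y_{-j},\ell_j)=w(y)$.}
Consider the pairs with $y\in B_j$ and $u(y)>0$. Almost all of them have $u(x)>0$, and so $x\neq0$. The only mass of $\mu^+$ on $B_j$ is the atom at $0$, so almost all of them have $x_j>0=y_j$. By \eqref{eq:tight2}, the points $y$ that violate the claim form a $\mu^-$-null set. This set is relatively open in $B_j$, where $\mu^-$ has density $a_jf>0$. Hence it is empty.

\medskip\noindent
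\emph{Step 2: if $i\neq j$, $z\in T_i\cap B_j$, and $z_k>0$ for all $k\neq i,j$, then $u(z)>0$.}
Suppose that $u(z)=0$. For small $\varepsilon>0$ let
\[
S_\varepsilon=\{x\in T_i:\ 0<x_j\leq\varepsilon,\ \ x_k\leq z_k\text{ for }k\neq i,j\}.
\]
Then $\mu^+(S_\varepsilon)$ is at least a positive constant times $\varepsilon$. Every $x\in S_\varepsilon$ has $u(x_{-j},0)=0$, and thus $u(x)\leq\varepsilon$. We show that $\gamma$ has too little room for this mass.

Since $\mu^-(T_i)=0$, almost every pair with $x\in S_\varepsilon$ has $y_i<\ell_i$, and then
\[
0<\ell_i-y_i\leq d(x,y)\leq u(x)\leq\varepsilon .
\]
As $u(x)>0=u(x_{-j},0)$, convexity makes $u$ strictly increasing from $x$ onwards in direction $j$. So \eqref{eq:tight1} forces $y_j\leq x_j\leq\varepsilon$. Moreover $u(y_{-i},\ell_i)=u(y)+\ell_i-y_i>0$ by \eqref{eq:tight2}, while $u(y_{-i},\ell_i)\leq u(x\vee y)\leq\varepsilon$. Thus $\mu^+(S_\varepsilon)\leq\mu^-(N_\varepsilon)$, where
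\[
N_\varepsilon=\{y\in X:\ y_j\leq\varepsilon,\ \ y_i\geq\ell_i-\varepsilon,\ \ 0<u(y_{-i},\ell_i)\leq\varepsilon\}.
\]
The set $N_\varepsilon$ misses $B_i$. The interior and the faces $B_k$ with $k\neq i,j$ contribute $O(\varepsilon^2)$ to $\mu^-(N_\varepsilon)$. The face $B_j$ contributes $O(\varepsilon)$ times the $(n-2)$-dimensional measure of $T_i\cap B_j\cap\{0<u\leq\varepsilon\}$, which is counting measure if $n=2$. These sets decrease to the empty set as $\varepsilon\to0$. Hence $\mu^-(N_\varepsilon)=o(\varepsilon)$, a contradiction.

\medskip\noindent
\emph{Step 3: $u$ is full bundling.}
By Steps 1 and 2 and continuity, $w(y)=w(y_{-j},\ell_j)$ for all $y\in T_i\cap B_j$ and $j\neq i$. Since $w$ is monotone, its restriction to $T_i$ depends on none of the other coordinates. All top faces contain the top corner of $X$, so $w$ takes one value $-t$ on all of them, and this is its minimum. As $w(0)=0$, we get $t\geq0$ and $u\geq u_t$. Also $0\leq u(\ell_ie_i)=\ell_i-t$ for every unit vector $e_i$.

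The point $te_i$ lies on $B_j$ for $j\neq i$. If $u(te_i)>0$, Step 1 would give $w(te_i)=-t$, which says that $u(te_i)=0$. So $u$ vanishes at all vertices of the simplex $Z$, and by convexity on all of $Z$. Every $x\in W$ lies above a point with coordinate sum $t$, so $u(x)\leq|x|-t$. Therefore $u=u_t$, and $t>0$ by Lemma~\ref{lem:bundle}.
\end{proof}

\begin{corollary}
Fix a strictly positive $C^1$ density on a compact interval of positive values. For $n$ i.i.d.\ goods with this density, convexity is necessary for all sufficiently large $n$.
\end{corollary}
\begin{proof}
Let $\ell$ be the length of the interval. If convexity is free, then $\nu(Z)=-1$ for some $t\leq\ell$. But the densities in \eqref{eq:nu} grow at most exponentially in $n$, whereas $Z$ has volume at most $\ell^n/n!$ and meets each face in area at most $\ell^{n-1}/(n-1)!$.
\end{proof}

\section{The case of large $c$}

\begin{theorem}\label{thm:shift}
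Fix $n\geq2$, the box $X$ and a strictly positive $C^1$ density $f$ on it, and let $a=c\one$. For all sufficiently large $c$:
\begin{enumerate}
\item[(i)] full bundling is optimal;
\item[(ii)] if $\one\cdot\nabla f\geq0$ in a neighbourhood of $0$, then convexity is free, and $\OptBar=\BRev$;
\item[(iii)] if $\one\cdot\nabla f(0)<0$, then convexity is necessary.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (i) and (ii) together. Let $V=(c\one+x)f$, so that the interior density of $\nu$ is $-\dv V-f$, with
\[
\dv V=nf+x\cdot\nabla f+c\,\one\cdot\nabla f .
\]
Let $f_0=\min f$, and fix $M$ with $|\dv V|\leq Mc$ for all $c\geq1$. Write $\Delta_r=\{x\geq0:|x|\leq r\}$. Fix $\delta\in(0,1]$, independent of $c$, such that
\begin{equation}\label{eq:delta}
n\delta<\min_j\ell_j\qquad\text{and}\qquad Mn\delta(16n)^{n-1}\leq f_0 .
\end{equation}
For (ii), take $\delta$ so small that also $\dv V\geq0$ on $\Delta_{n\delta}$ for all $c$.

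Convexity enters through one inequality. If $v\geq0$ is convex and $\Lambda=\{x\geq0:r_0\leq|x|\leq r_1\}$ with $r_1\leq n\delta$, then
\begin{equation}\label{eq:HH}
\int_\Lambda v\leq\frac{n\delta}{2}\int_{\Lambda\cap B}v .
\end{equation}
Indeed, fix $s=x_1+x_2$ and $x'=(x_3,\dots,x_n)$, and integrate the inequality
$\int_0^sv(x_1,s-x_1,x')\,dx_1\leq\frac s2\big(v(0,s,x')+v(s,0,x')\big)$
over $s$ and $x'$. (Hart and Nisan \cite[Theorem~16]{HN} use convexity along the same segments for two goods.)

\medskip\noindent
\emph{The price and the region $Z$.}
By \eqref{eq:delta} and \eqref{eq:HH}, every convex $v\geq0$ satisfies
\begin{equation}\label{eq:Zbound}
\int_{\Delta_r}v\,d\nu\leq-\frac{cf_0}{2}\int_{\Delta_r\cap B}v\qquad\text{for }r\leq n\delta .
\end{equation}
Taking $v=1$, we see by continuity that for large $c$ there is $t\leq\delta/32$ with $\nu(Z)=-1$, and so $\nu(W)=0$. By \eqref{eq:diff} and \eqref{eq:Zbound}, part (i) follows once we prove \eqref{eq:W} for all \emph{concave} nondecreasing Lipschitz $g$. In case (ii) we have $\nu\leq0$ on $Z$, so by Lemma~\ref{lem:bundle} it suffices to prove \eqref{eq:W} for \emph{all} nondecreasing Lipschitz $g$.

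Since $\nu(W)=0$, we may assume $g(\frac\delta2\one)=0$. Write $g=g^+-g^-$ with $g^\pm=\max\{\pm g,0\}$. Let $\Sigma=\{x\geq0:|x|=t\}$, and let $\pi$ be the measure on $\Sigma$ with density $V\cdot\one/\sqrt n$. The divergence theorem gives
\begin{equation}\label{eq:div}
\int_Wg\,d\nu=\int_WV\cdot\nabla g+\int_\Sigma g\,d\pi-\int_Wgf .
\end{equation}

\medskip\noindent
\emph{Near the diagonal.}
Let $K$ be the polytope of points $x\geq0$ with $t\leq|x|\leq n\delta$ that lie on a ray from $-c\one$ through $\Delta_{\delta/16}$. Such a point satisfies $c\one+x=\theta(c\one+y)$ with $y\in\Delta_{\delta/16}$ and $\theta\leq1+\delta/c\leq2$. So any two of its coordinates differ by at most $\delta/8$. In particular, the facet $|x|=n\delta$ of $K$ lies above $\frac\delta2\one$, and $g^-$ vanishes on it. The field $V$ is tangent to the facets formed by rays. Using $V\cdot\nabla g^+\geq0$ and then the divergence theorem on $K$,
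\begin{equation}\label{eq:K}
\int_KV\cdot\nabla g+\int_\Sigma g\,d\pi\ \geq\ -\int_KV\cdot\nabla g^--\int_\Sigma g^-d\pi\ =\ \int_Kg^-\dv V+c\int_{K\cap B}g^-f .
\end{equation}
In case (ii) the right side is clearly nonnegative.

In case (i), $g^-$ is convex. Since it is also nonincreasing, its average over $B\cap\{|x|=r\}$ is nonincreasing in $r$. So its average over $B\cap\{t\leq|x|\leq n\delta\}$ is at most its average over $B\cap\{t\leq|x|\leq\delta/16\}\subseteq K\cap B$. The areas of these two sets are within a factor $2(16n)^{n-1}$, because $t\leq\delta/32$. With \eqref{eq:HH} this gives
\[
\int_Kg^-\leq n\delta(16n)^{n-1}\int_{K\cap B}g^- .
\]
By \eqref{eq:delta}, the right side of \eqref{eq:K} is again nonnegative.

\medskip\noindent
\emph{Away from the diagonal.}
The overlapping boxes $Q_0=[\delta/4,\ell_1]\times[0,\delta/16]^{n-1}$ and $Q_1=X\cap\{x_1\geq2\delta\}$ do not depend on $c$ and lie in $W\setminus K$. The function $g^+$ vanishes on $Q_0\cap\{x_1\leq\delta/2\}$. By monotonicity, its average over $X$ is at most its average over $Q_1$. The $L^1$ Poincar\'e inequality, applied on $Q_0$ and then on $Q_1$, therefore gives
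\[
\int_Xg^+\leq C\int_{Q_0\cup Q_1}\one\cdot\nabla g ,
\]
with $C$ independent of $c$ and $g$. Since $V\cdot\nabla g\geq cf_0\,\one\cdot\nabla g\geq0$, we obtain from \eqref{eq:div} and \eqref{eq:K} that
\[
\int_Wg\,d\nu\geq(cf_0-C\max f)\int_{Q_0\cup Q_1}\one\cdot\nabla g .
\]
This is nonnegative for large $c$, which proves (i) and (ii).

\medskip\noindent
\emph{Proof of (iii).}
For large $c$, the interior density of $\nu$ is positive in a fixed neighbourhood of $0$. Suppose that convexity is free. By Theorem~\ref{thm:rigid}, some $u_t$ with $0<t\leq\min_j\ell_j$ attains $\Opt$. Comparing it with $u_0$ gives $(nc+t)(1-\Pr[Z])\geq nc$, so $t=O(c^{-1/n})$. Take
\[
g(x)=-\Big(\frac{t}{n-1}-\max_jx_j\Big)^+ .
\]
The part of $W$ where $g\neq0$ has positive volume and misses every face of $X$. For large $c$ it lies in the neighbourhood above. Then $\int_Wg\,d\nu<0$, contradicting \eqref{eq:W}.
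\end{proof}

For two uniform goods, the values of $c$ at which bundling is optimal but convexity is necessary form the short interval from $0.077$ to $0.092$. By parts (i) and (iii), for i.i.d.\ truncated exponential goods they include a whole half-line.

\section{The case of uniform goods}
Now let $X=[0,1]^n$, $f=1$ and $a=c\one$. For $t\leq1$ we have $\nu\leq0$ on $Z$, and the condition $\nu(Z)=-1$ reads
\begin{equation}\label{eq:price}
(n+1)t^n+n^2c\,t^{n-1}=n!\,.
\end{equation}
This has a root $t\in(0,1]$ exactly when $c\geq(n!-n-1)/n^2$. In that range put $\tau=1-t$, which starts at $0$ and increases continuously with $c$. For $n\geq4$ define $\bar c_n=(n!-n-1)/n^2$. For $n=3$ define $\bar c_3$ as the least $c\geq2/9$ with
\begin{equation}\label{eq:c3}
4\tau+\sqrt{32c\tau}\geq1 .
\end{equation}
Numerically, $\bar c_3\approx0.3299$ (where $\tau\approx0.0567$), $\bar c_4=19/16$ and $\bar c_5=114/25$.

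\begin{theorem}\label{thm:uniform}
For $n\geq3$ i.i.d.\ uniform goods over $[c,c+1]$ with $c>0$, convexity is free if and only if $c\geq\bar c_n$, and then $\OptBar=\BRev$. For $n\geq4$, full bundling is optimal if and only if $c\geq\bar c_n$.
\end{theorem}

The proof takes up the rest of the note. If $c<(n!-n-1)/n^2$, then full bundling is not optimal, by the following argument from the proof of \cite[Theorem~6]{DDT17}. The derivative of $R(u_t)$ in $t$ is $-\nu(W)$, which equals $1$ at $t=0$. So the best $t$ has $\nu(W)=0$, and hence $t>1$. For small $\eta>0$ the function $\max\{u_t,\eta x_1^k\}$ is the utility of a mechanism. The derivative of its revenue at $\eta=0$ is $\int_Zx_1^k\,d\nu$, which tends to $\nu(Z\cap T_1)>0$ as $k\to\infty$. Thus $\BRev<\Rev$, and convexity is necessary by Theorem~\ref{thm:rigid}.

From now on let $t\leq1$ solve \eqref{eq:price}. By Theorem~\ref{thm:rigid} and Lemma~\ref{lem:bundle}, it remains to show that \eqref{eq:W} holds exactly when $c\geq\bar c_n$.

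We first remove one dimension. Let $m=n-1$, and for $y\in[0,1]^m$ define
\[
h(y)=\min\Big\{1-\max_iy_i,\ \tau+|y|\Big\},\qquad \rho=h\cdot\Big((n+1)\,dy+c\sum_{i=1}^m\sigma_i\Big),
\]
where $\sigma_i$ is area measure on the face $y_i=0$. In \eqref{eq:W} we may assume that $g$ is symmetric, and integrate only over the points $x=(y,x_n)$ whose largest coordinate is $x_n$. For a given $y$, such a point is in $W$ for an interval of values $x_n$ of length $h(y)$. Putting $G(y)=g(y,1)\geq g(y,x_n)$, we get
\[
\frac1n\int_Wg\,d\nu\geq(c+1)\int G\,dy-\int G\,d\rho ,
\]
with equality for constant $g$. So $\rho$ has mass $c+1$, and \eqref{eq:W} follows if
\begin{equation}\label{eq:dom}
\int G\,d\rho\leq(c+1)\int G\,dy\qquad\text{for all continuous symmetric nondecreasing }G.
\end{equation}

Let $F(s)=\rho([0,s]^m)-(c+1)s^m$, so that $F(1)=0$.

\begin{lemma}\label{lem:half}
If $F\geq0$ on $[0,1/2]$, then $F\geq0$ on $[0,1]$.
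\end{lemma}
\begin{proof}
When $\max_iy_i\geq1/2$ we have $h=1-\max_iy_i$. So for $s>1/2$,
\[
\frac{F'(s)}{ms^{m-1}}=(1-s)\Big(n+1+\frac{c(m-1)}{s}\Big)-(c+1).
\]
The right side is decreasing, so the minimum of $F$ on $[1/2,1]$ is at an endpoint.
\end{proof}

\subsection{The case of $n\geq4$, and of $n=3$ with $c\geq1$}
Here $c\geq1$ and $c\geq(n+1)/5$, since $\bar c_n\geq(n+1)/5\geq1$ for $n\geq4$. We prove \eqref{eq:dom} by coupling order statistics, starting from the largest. Let $Y_1\geq\dots\geq Y_m$ be the sorted coordinates of a sample from $\rho/(c+1)$, and put $Y_0=1$. We claim that for $0\leq k<m$,
\begin{equation}\label{eq:cond}
\Pr[Y_{k+1}\leq s\mid Y_1,\dots,Y_k]\geq(s/Y_k)^{m-k}\qquad\text{for }0<s\leq Y_k .
\end{equation}

For $k=0$ the claim is that $F\geq0$. On $[0,1/2]^m$ we have $h\geq\max_iy_i$ and $h\geq\min\{\tau,1/2\}$. Using the first bound on the faces and the second in the interior,
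\[
F(s)\geq s^m\big((n+1)\min\{\tau,1/2\}+c(m-2)-1\big)\qquad\text{for }s\leq1/2 .
\]
For $n\geq4$ this is nonnegative because $c\geq1$. For $n=3$ it is nonnegative because $c\geq1$ in \eqref{eq:price} forces $\tau>1/4$. Lemma~\ref{lem:half} now applies.

For $k\geq1$ put $q=m-k$, $A=1-Y_1$, $S=\tau+Y_1+\dots+Y_k$, and $H(r)=\min\{A,S+r\}$. Almost surely at most one coordinate is zero, so $Y_k>0$. Given $Y_1,\dots,Y_k$, the other coordinates form a vector $z\in[0,Y_k]^q$ whose law is proportional to $H(|z|)\big((n+1)\,dz+c\sum_{i\leq q}\sigma_i\big)$. (For $q=1$ the face measure is a unit atom at $0$.) This measure gives $[0,s]^q$ the mass $s^q\psi(s)$, where
\[
\psi(s)=(n+1)\,\E H(sU_q)+\frac{cq}{s}\,\E H(sU_{q-1})
\]
and $U_q$ is a sum of $q$ independent uniform variables on $[0,1]$. So \eqref{eq:cond} follows if $\psi$ is nonincreasing on $(0,Y_k]$.

This is clear if $A\leq S$, since $H$ is then constant. Otherwise, for almost every $r$,
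\[
H(r)-rH'(r)\geq S\geq s\qquad\text{and}\qquad rH'(r)\leq\min\{r,A-S\}\leq\min\{r,1-2s\}.
\]
Hence, for almost every $s$,
\[
s\psi'(s)\leq(n+1)\min\Big\{\frac{qs}{2},\,1-2s\Big\}-cq\leq q\Big(\frac{n+1}{q+4}-c\Big)\leq0 .
\]
This proves \eqref{eq:cond}.

Finally, take independent uniform variables $\xi_1,\dots,\xi_m$ on $[0,1]$, and generate $Y_{k+1}$ as the $\xi_{k+1}$-quantile of its conditional law. By \eqref{eq:cond}, $Y_{k+1}\leq Y_k\,\xi_{k+1}^{1/(m-k)}$. The same recursion with equality generates the sorted coordinates of a uniform point of $[0,1]^m$. These therefore dominate $(Y_1,\dots,Y_m)$, which gives \eqref{eq:dom}.

\subsection{The case of $n=3$ with $2/9\leq c\leq1$}
Let
\[
P(s)=s\big(4s^2-(1-4\tau)s+2c\tau\big).
\]
Then $P\geq0$ on $[0,\infty)$ if and only if \eqref{eq:c3} holds, that is, if and only if $c\geq\bar c_3$.

Suppose that $c<\bar c_3$. Then $s=(1-4\tau)/8$ satisfies $0<s<t/2$ and $P(s)<0$. For $D=[0,s]^2\times[0,1]$ we compute
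\[
\nu(D\cap W)=(c+1)s^2-4(\tau s^2+s^3)-2c\Big(\tau s+\frac{s^2}{2}\Big)=-P(s)>0 .
\]
Minus the indicator of $D$ is a bounded pointwise limit of nondecreasing Lipschitz functions, so \eqref{eq:W} fails.

Now let $\bar c_3\leq c\leq1$. At $\tau=0.055$, equation \eqref{eq:price} gives $c=0.326\ldots$ and the left side of \eqref{eq:c3} is below $0.98$. So in our range $c>0.32$ and $\tau>0.05$. Put $\lambda=\rho-(c+1)\,dy$, which has total mass zero. By passing to the sublevel sets of $G$, we see that \eqref{eq:dom} follows if $\lambda(D)\geq0$ for every nonempty symmetric downward closed $D\subseteq[0,1]^2$. Let $\alpha=\sup\{y_1:y\in D\}$. Then $D\subseteq[0,\alpha]^2$, and $D$ contains the segment $[0,\alpha)$ of both axes.

\medskip\noindent
\emph{Sets with $\alpha\leq1/2$.}
Put $r=(c+1)/4-\tau$. We have $r\leq t/2$ because $c\leq1$, and $r\leq c$ because $3c+4\tau>1$. On $[0,1/2]^2$ the interior density $4h-c-1$ of $\lambda$ is at least $-4(r-|y|)^+$, again because $c\leq1$. If $r\leq0$ we are done. Otherwise,
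\[
\lambda(D)\geq L(\alpha):=2c\int_0^\alpha h(s,0)\,ds-4\int_{[0,\alpha]^2}(r-|y|)^+dy .
\]
For $\alpha\leq r/2$, direct integration gives $L(\alpha)=P(\alpha)\geq0$. For $r/2\leq\alpha\leq1/2$ we have $h(\alpha,0)\geq\alpha$, so
\[
L'(\alpha)=2c\,h(\alpha,0)-4\big((r-\alpha)^+\big)^2\geq cr-r^2\geq0 .
\]
Thus $\lambda(D)\geq0$. In particular $F\geq0$ on $[0,1/2]$, and by Lemma~\ref{lem:half} on $[0,1]$.

\medskip\noindent
\emph{Sets with $\alpha>1/2$.}
For $0<s<\alpha$, the points $(s,z)\in D$ with $z\leq s$ form an interval from $z=0$ to $z=\phi(s)s$, where $\phi$ is nonincreasing with values in $[0,1]$. By symmetry, $\lambda(D)=2\int_0^\alpha J(s,\phi(s))\,ds$, where
\[
J(s,\phi)=c\,h(s,0)+\int_0^{\phi s}\big(4h(s,z)-c-1\big)\,dz .
\]
In particular $2J(s,1)=F'(s)$. For $z\leq s$ we have $h(s,z)=h(s,0)+\min\{z,(t-2s)^+\}$, so $J$ is convex in $\phi$. Its tangent at $\phi=1$ gives
\[
J(s,\phi)\geq\phi\,J(s,1)+(1-\phi)\kappa(s),\qquad \kappa(s)=c\,h(s,0)-2\min\{s,(t-2s)^+\}^2 .
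\]
The function $\phi$ is an average of indicators of intervals $(0,b)$ with $0\leq b\leq\alpha$. Therefore
\[
\lambda(D)\geq\min_{0\leq b\leq\alpha}\Big(F(b)+2\int_b^\alpha\kappa(s)\,ds\Big).
\]
We know that $F\geq0$, and $\kappa\geq0$ on $[1/2,1]$. So it suffices to show that $\int_b^{1/2}\kappa\geq0$ for $b\leq1/2$. On $[0,1/2]$,
\[
\kappa(s)\geq\kappa_0(s):=0.32\,s-2\min\{s,1-2s\}^2 .
\]
The function $\kappa_0$ is positive on $(0,0.16)$, then negative, and then positive up to $1/2$. So $\int_b^{1/2}\kappa_0$ is smallest either at $b=1/2$, where it is zero, or at $b=0.16$, where it equals
\[
\frac{0.32}{8}-\frac1{27}-\frac{0.32^3}{24}>0.001 .
\]
Hence $\lambda(D)\geq0$. This proves \eqref{eq:dom} and completes the proof of Theorem~\ref{thm:uniform}.\qed

\end{document}
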